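# Node-disjoint routing with isolated resilient links: a quasi-polynomial algorithm for polynomially bounded costs, and conditional lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A link that is protected at a lower network layer may be shared by an active path and its backup. Gomes and Żotkiewicz studied the problem of finding a cheapest pair of loopless paths that share only such *resilient* arcs, and meet only at the ends of the arcs they share. The worst-case bound for their algorithms is exponential.

We ask how hard this problem is when the resilient links are *isolated*, that is, when no two of them have a common node. For such networks, with $n$ nodes and nonnegative integer costs, we give an exact algorithm that runs in time $n^{O(\log (C+2))}$, up to a polynomial factor, where $C$ is the optimal cost. For polynomially bounded costs this is $n^{O(\log n)}$.

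We also show that the isolated case has no polynomial algorithm unless FPT = W[1], even in symmetric networks with unit costs. Lowering the exponent to $O((\log n)^{1-\delta})$ would allow $\nu$-vertex graphs to be 3-colored in time $2^{O(\nu^{1-\delta/2})}$. With costs written in binary, the isolated case is NP-hard but has a quasi-polynomial approximation scheme.

*Keywords:* routing, protection, disjoint paths, quasi-polynomial time

## 1. Introduction and motivation

Traffic is commonly protected by routing it over two node-disjoint paths. If some links already have protection at a lower layer, full disjointness wastes capacity. Gomes and Żotkiewicz [1] therefore allowed the two paths to share resilient arcs, paying for them once. A node may be common to both paths only if it is an end of an arc that they actually share. They called the resulting problem SNDP²SRA.

Their algorithms solve a relaxation and branch at common nodes that violate this rule. They bound the number of subproblems by $O(4^{(\Delta-3)k})$, where $\Delta$ is the maximum degree and $k$ is the number of end nodes of resilient arcs.

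In one application described in [1], the resilient links are connections between subnetworks through a third party. Such links may well be scattered, so that no two of them touch. The rule for common nodes then leaves no choice: two paths that meet at a node must both use its only resilient link. It is natural to ask whether this makes the problem easy. The bound of [1] does not say so, since $k$ may still be linear in the number $n$ of nodes.

We prove the following for networks with isolated resilient links.

1. Feasibility can be decided in polynomial time (Lemma 2).
2. For nonnegative integer costs, an optimal pair can be found in time $n^{O(\log(C+2))}$, where $C$ is its cost (Theorem 1). A $(1+\varepsilon)$-approximation can be found in time $n^{O(\log(n/\varepsilon))}$ (Corollary 1).
3. Even with unit costs there is no polynomial algorithm unless FPT = W[1], and a substantially smaller exponent would give much faster algorithms for clique and coloring problems. With binary costs the problem is NP-hard (Theorem 2).

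Running times omit a factor polynomial in the input length.

Thus minimizing the number of arcs used by the pair has intermediate complexity in these networks. It is not polynomial unless FPT = W[1], and it is not NP-hard unless all of NP can be solved in quasi-polynomial time. The constant in our exponent is very large, so the algorithm is of theoretical interest only.

Section 2 reviews related work, and Section 3 states the problem. Section 4 describes the structure of solutions and the feasibility test. Section 5 develops the supporting procedures, which are combined in Section 6. Lower bounds are proved in Section 7, and Section 8 concludes.

## 2. Literature review of related routing problems

A cheapest pair of disjoint paths between two nodes can be found in polynomial time [2]. Żotkiewicz, Ben-Ameur and Pióro [3] extended this to pairs that may share resilient arcs, with no restriction on common nodes. Their problem is the single-failure case of Fault-Tolerant Path, studied by Adjiashvili et al. [4] and by Bentert et al. [5]. The decomposition of a solution into shared arcs and disjoint pairs appears in [3, 4], and Lemma 1(a) below is its node version. Yallouz et al. [6] and Tao, Xiao and Zhao [7] consider link-disjoint paths with a limited number of common nodes.

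The strongest general result known to us is that of Zhao, Tao and Xiao [8]. For any fixed number of $s$–$t$ paths, they minimize in polynomial time a sum of nondecreasing functions of the loads of capacitated arcs and nodes. This covers the relaxation of SNDP²SRA in which every end of a resilient arc may be shared. It does not cover SNDP²SRA itself, where the load allowed at a node depends on the load of an arc. Theorem 2 shows that their polynomial bound cannot be extended to this constraint unless FPT = W[1], even for two paths and isolated links.

The work [8] is also the closest in method. It uses sampled positions and minimum-cost flow potentials to obtain balanced cuts that an optimal solution crosses only a few times. Our Lemma 5 is an argument of that kind. Such an argument needs cheap disjoint shortcuts to contradict optimality. This fails in SNDP²SRA, because a shortcut may leave a common node by a forbidden arc. Our main step, Lemma 4, shows that enough forbidden arcs can be identified by solving the same problem with a smaller budget.

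Constraints on the way a path passes through a node often cause NP-hardness, as with forbidden transitions [9]. Our reduction first selects and then checks the selection, in the manner of classical disjoint-path reductions [10]. Examples of quasi-polynomial complexity outside routing can be found in [11, 12]. We know of no earlier study of SNDP²SRA with isolated links.

## 3. Problem formulation

A *network* $G$ is given by the following data.

- $V$: a set of $n$ nodes, including a source $s$ and a target $t\ne s$.
- $A$: a set of arcs.
- $S\subseteq A$: the resilient arcs, no two of which are parallel. The other arcs are *unreliable*.
- $c_e$: the cost of arc $e$, a nonnegative integer.

Paths never repeat a node. A pair $(p,q)$ of $s$–$t$ paths is *admissible* if

1. every arc shared by $p$ and $q$ is resilient, and
2. every common node other than $s$ and $t$ is an end of a shared arc.

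The cost of the pair is $c(p\cup q)$, each arc being counted once. SNDP²SRA asks for an admissible pair of minimum cost. This cost is denoted by $\operatorname{opt}(G,c)$, and is infinite if there is no admissible pair.

Zero costs and parallel arcs are allowed because they arise in the recursion. Among parallel unreliable arcs only the two cheapest matter, so we may always assume $|A|\le 3n^2$.

A *resilient link* is a resilient arc together with its opposite, if that is also a resilient arc. The network is *isolated* if distinct resilient links have no common node. It is *symmetric* if it arises from an undirected graph by replacing each edge with two opposite arcs of the same cost and type, as in the experiments of [1].

Let $H$ be a subgraph that contains an $s$–$t$ path. A *cut arc* of $H$ is an arc on all its $s$–$t$ paths. A *cut node* is a node other than $s,t$ on all these paths. All $s$–$t$ paths visit the cut nodes in the same order.

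A *leak* of an arc $e=(u,v)$ is any other arc that leaves $u$ or enters $v$. Two observations will be used throughout.

- A pair that shares $e$ contains no leak of $e$.
- If an end of $e$ is a cut node of $H$, and $H$ contains no leak of $e$, then $e$ is a cut arc of $H$.

## 4. Chains and feasibility

A *segment* consists of two paths with the same first node and the same last node, which have no arc and no other node in common. These two paths are its *strands*. A *block* is a segment or a resilient arc.

A *chain* is a sequence of blocks leading from $s$ to $t$ in which no two segments are consecutive. Each block starts where the previous one ends, and the blocks are otherwise node-disjoint. A chain forms an admissible pair. In an isolated network its blocks alternate between segments and resilient arcs. For common nodes $x,y$ of a chain $O$, we write $O[x,y]$ for the part between them.

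**Lemma 1.**

*(a) Suppose that $H$ contains an $s$–$t$ path, all its cut arcs are resilient, and each of its cut nodes is an end of a cut arc. Then $H$ contains a chain, which can be found in polynomial time.*

*(b) In an isolated network, every cut node of a union of admissible pairs is an end of an arc that is shared by each of these pairs.*

PROOF. (a) List $s$, the cut nodes and $t$ in order, and let $x,y$ be consecutive in the list. No other node separates $x$ from $y$. By Menger's theorem, either an arc $(x,y)$ is a cut arc or there is a segment from $x$ to $y$. Take this arc or segment as a block.

If two blocks met anywhere except at the joint of consecutive blocks, there would be an $s$–$t$ walk missing a cut node. No two segments are consecutive, since each cut node is an end of a cut arc.

(b) A cut node $x$ is a common node of each pair. Hence each pair shares an arc of the unique resilient link $xx'$ at $x$. Suppose one pair shares $(x',x)$ and another shares $(x,x')$. The first contains an $s$–$x'$ path avoiding $x$, and the second contains an $x'$–$t$ path avoiding $x$. This is impossible, so all the pairs share the same arc. ∎

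The union of the two paths of an admissible pair satisfies the hypothesis of (a). Therefore every feasible instance has an optimal solution that is a chain.

**Lemma 2.** *In an isolated network, one can find an admissible pair or establish that none exists in polynomial time.*

PROOF. Start with $H=G$. If $H$ has no $s$–$t$ path, or has an unreliable cut arc, there is no solution. If Lemma 1(a) applies, return a chain.

Otherwise some cut node $x$ is not an end of a cut arc. Every admissible pair must share an arc of a resilient link $xx'$, so there is no solution if $x$ has no such link.

If $x'$ is reachable from $s$ in $H-x$, then it cannot reach $t$ in $H-x$, and the shared arc must be $(x',x)$. If $x'$ is not reachable, the shared arc must be $(x,x')$. When the required arc is not a resilient arc of $H$, there is no solution. Otherwise delete its leaks and repeat.

Each repetition preserves all admissible pairs. It also deletes at least one arc, because the required arc was not a cut arc. ∎

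**Example.** Take two parallel unreliable arcs from $s$ to $x$, two more from $x$ to $t$, a resilient arc $(x,x')$ and an unreliable arc $(x',t)$. The procedure finds that $(x,x')$ must be shared, and deletes both arcs from $x$ to $t$. Now $(x',t)$ is an unreliable cut arc. The instance is infeasible, although it has two arc-disjoint paths that meet only at an end of a resilient arc.

## 5. Supporting procedures

Throughout this section $G$ is isolated, and $O=(p,q)$ is an optimal chain of cost $C$. We are given an integer budget $B$ with $B/2<C\le B$. Our aim is to divide the task of finding an optimal pair into two tasks whose costs are smaller by a constant factor. We use the constants

$$K=16,\quad M=48K,\quad R=\lceil M\ln(24M)\rceil,\quad \gamma=\frac1{72M^2(R+1)},\quad h=2^{20}.$$

We assume in this section that **every arc of $O$ costs less than $\gamma C$**. The other case is easy and is handled in Section 6.

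For a set $T$ of ordered node pairs, $G+T$ denotes $G$ with two parallel unreliable arcs of cost zero added for each pair in $T$. The added arcs are *virtual*, and the arcs of $G$ are *real*. The network $G+T$ is still isolated.

### 5.1. Choosing anchors

We first choose a few nodes, called *anchors*, on both sides of an expensive part $L$ of $O$. Given $L$, call a common node $x$ of $O$ *early* if $O[s,x]$ has no arc of $L$. Call it *late* if $O[x,t]$ has no arc of $L$. In particular, $s$ is early and $t$ is late.

**Lemma 3.** *There are a number $\beta=B/2^j$ with $j\in\{3,\dots,18\}$, a set $L$ of arcs of $O$, and disjoint sets $Z^-,Z^+$ of $K$ nodes each with the following properties, after possibly exchanging $p$ and $q$. Here $a$ ranges over $Z^-$ and $b$ over $Z^+$.*

*(a) We have $c(L)\ge5\beta$. The path $p$ contains all anchors and some arc of $L$, but $p[s,a]$ and $p[b,t]$ contain no arc of $L$.*

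*(b) There are $2K$ arc-disjoint subgraphs $W_a,W_b$ of $O$, called witnesses, each of cost at least $\gamma C$ and of total cost at most $\beta$. Within $W_a$ every node is reachable from $a$. Within $W_b$ every node reaches $b$.*

*(c) For each $a,b$ there are a set $T_{ab}$ of at most $R+1$ node pairs and a chain $O_{ab}$ in $G+T_{ab}$ of cost at most $\beta$. The real arcs of $O_{ab}$ lie in $O-L$, and its shared arcs are shared by $O$. Its common nodes are early or late common nodes of $O$.*

*(d) Let $\pi$ be an $a$–$b$ path in $G$, and let $J\subseteq G+T_{ab}$ contain an $s$–$t$ path. Suppose that $H\subseteq G$ contains $O-L$, $\pi$ and the real arcs of $J$. Then every cut node or cut arc of $H$ that is not on $\pi$ is also a cut node or cut arc of $J$.*

PROOF. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the costs of the segments of $O$, followed by zeros. Put $C_r=C-\kappa_1-\dots-\kappa_r$. Let $r\ge0$ be the smallest index for which

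$$\kappa_{r+1}\le C_r/M\qquad\text{or}\qquad C_r\le\kappa_1/24. \tag{1}$$

If $r>0$, then $\kappa_1>C/M$. If (1) fails at all indices below $R$, then

$$C_R\le(1-1/M)^RC\le C/(24M)<\kappa_1/24.$$

Hence $r\le R$. Call the $r$ most expensive segments *large*. We define a sequence of *items*, of total cost $\sigma$, in one of two ways.

- *Case 1: $C_r>\kappa_1/24$.* The items are the blocks other than the large segments, in their order along $O$. Thus $\sigma=C_r$, and the first inequality of (1) holds.
- *Case 2: $C_r\le\kappa_1/24$.* Here $r\ge1$. The items are the arcs of the more expensive strand of the most expensive segment, in order. We let this strand belong to $p$. Thus $\sigma\ge\kappa_1/2$ and $C_r\le\sigma/12$.

In both cases $\sigma\ge C/(24M)$. It follows that $\gamma C\le\sigma/M$, so every item costs at most $\sigma/M$.

Cut $K$ consecutive groups from the front of the sequence and $K$ from the back, closing each group as soon as its cost reaches $\sigma/M$. Together the groups cost less than $4K\sigma/M=\sigma/12$. Let $L$ consist of the arcs of the remaining items.

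Choose $\beta=B/2^j$ with $\sigma/12\le\beta<\sigma/6$. Then $B/(576M)<\beta<B/6$, which gives $3\le j\le18$. Also $c(L)>11\sigma/12>5\beta$.

In Case 2, each group is a witness. In Case 1, the large segments divide a group into at most $R+1$ runs of consecutive blocks. One run costs at least $\sigma/(M(R+1))\ge3\gamma C$. Remove its first block if that is a single arc, and do the same with its last block. What remains is the witness. It costs at least $\gamma C$, and it begins and ends with a segment.

Let $Z^-$ consist of the first nodes of the front witnesses, and $Z^+$ of the last nodes of the back witnesses. Properties (a) and (b) follow.

In Case 1, let $T_{ab}$ contain $(a,b)$ and the end pairs of the large segments outside $O[a,b]$. In Case 2, let it contain the end pairs of all large segments. Obtain $O_{ab}$ by replacing $O[x,y]$ with the two virtual arcs, for every $(x,y)\in T_{ab}$. Every replaced part begins and ends with a segment, so $O_{ab}$ is a chain. Its cost is at most $\sigma/12$: in Case 1 its real arcs lie in the groups, and in Case 2 they cost $C_r$. All of $L$ lies in one replaced part. This proves (c).

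For (d), let $z$ be a node or real arc not on $\pi$, and let $(x,y)\in T_{ab}$ with $z\notin\{x,y\}$. We claim that $(O-L)\cup\pi$ contains an $x$–$y$ walk avoiding $z$.

- For the pair $(a,b)$ of Case 1, use $\pi$.
- For a large segment with no arc of $L$, use one of its two strands.
- For the segment containing $L$ in Case 2, use either $q[x,y]$ or $p[x,a]\,\pi\,p[b,y]$.

Consequently an $s$–$t$ path of $J$ that avoids $z$ gives an $s$–$t$ walk of $H$ that avoids $z$. ∎

### 5.2. Deleting the leaks of forced arcs

Call a resilient arc $e$ *forced* if, for some $a\in Z^-$ and $b\in Z^+$, every admissible pair of cost at most $\beta$ in $G+T_{ab}$ shares $e$. To test this, make $e$ unreliable and ask whether the optimum exceeds $\beta$. This is an isolated instance of the same problem with budget at most $B/8$.

Let $G_0$ be obtained from $G$ by deleting the leaks of all forced arcs.

**Lemma 4.** *The graph $G_0$ contains $O$. It does not contain three node-disjoint paths from $Z^-$ to $Z^+$ that each cost less than $\beta$.*

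PROOF. By Lemma 3(c), every forced arc is shared by some $O_{ab}$, and hence by $O$. Thus $O\subseteq G_0$.

Suppose that three such paths $\pi_1,\pi_2,\pi_3$ exist. We shall construct a chain cheaper than $O$. Put

$$H_0=(O-L)\cup\pi_1\cup\pi_2\cup\pi_3\subseteq G_0.$$

By Lemma 3(a), $H_0$ contains an $s$–$t$ path.

*Step 1: a pair that is admissible except possibly at two nodes.* Any cut node or cut arc of $H_0$ is missed by some $\pi_i$. Apply Lemma 3(d) with $J=O_{ab}$, where $a,b$ are the ends of that path. It shows that every cut node of $H_0$ is an early or late common node of $O$. It also shows that every cut arc of $H_0$ is a shared arc of $O$ outside $L$.

List $s$, the cut nodes of $H_0$ and $t$ in order. Some early node $w$ is immediately followed by a late node $w'$. No cut arc leads from $w$ to $w'$, since $O$ would then have no arc of $L$. By Menger's theorem, $H_0$ contains a segment $\rho$ from $w$ to $w'$. Moreover, one of the three paths $\pi_i$ avoids both $w$ and $w'$. Call it $\pi$, and from now on let $a,b$ be its ends.

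We claim that $\rho$ and $\pi$ avoid $O[s,w]-w$. This is trivial if $w=s$, so let $w$ be a cut node. In $H_0-w$, every node of $O[s,w]-w$ is reachable from $s$. In the same graph, every node of $\rho-w$ reaches $t$ through $O[w',t]$, and every node of $\pi$ reaches $t$ through $p[b,t]$. Neither continuation contains $w$, by Lemma 3(a) and because $w$ is early. An intersection would therefore give an $s$–$t$ walk avoiding $w$, which proves the claim. Symmetrically, $\rho$ and $\pi$ avoid $O[w',t]-w'$.

Let $Y$ be the set of shared arcs of $O$ that lie in $O[s,w]\cup O[w',t]$, and put

$$N=O[s,w]\cup\rho\cup O[w',t],\qquad H_1=(O-L)\cup\rho\cup\pi.$$

Then $N\subseteq H_1\subseteq H_0$. The cut arcs of $N$ belong to $Y$, and its cut nodes lie in $O[s,w]\cup O[w',t]$. No arc of $\rho$ enters $w$ or leaves $w'$. Together with the claim, this shows that $H_1$ contains no leak of an arc in $Y$.

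*Step 2: repairing the two nodes.* Suppose that $w$ is the tail of a shared arc $e$ of $O$. Two arcs of $\rho\subseteq G_0$ leave $w$, so $e$ is not forced. Hence $G+T_{ab}$ has an admissible pair $Q$ of cost at most $\beta$ that does not share $e$. If $w$ is not such a tail, put $Q=O_{ab}$.

Similarly, if $w'$ is the head of a shared arc $e'$ of $O$, choose an admissible pair $Q'$ in $G+T_{ab}$ of cost at most $\beta$ that does not share $e'$. Otherwise put $Q'=O_{ab}$.

Let $H$ consist of $H_1$ and the real arcs of $Q$ and $Q'$. We verify the hypothesis of Lemma 1(a). Every cut arc of $H$ is a cut arc of $N$, and is therefore resilient.

Let $x$ be a cut node of $H$. It is a cut node of $N$, so it lies in $O[s,w]\cup O[w',t]$ and is not on $\pi$. By Lemma 3(d), it is a cut node of $O_{ab}\cup Q\cup Q'$. By Lemma 1(b), it is an end of an arc $f$ shared by all three of these pairs.

The arc $f$ is then shared by $O$. By the choice of $Q$ and $Q'$, its tail is not $w$ and its head is not $w'$. Hence $f\in Y$. None of $H_1$, $Q$ and $Q'$ contains a leak of $f$, so $f$ is a cut arc of $H$.

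Thus $H$ contains a chain. However,

$$c(H)<C-c(L)+3\beta+2\beta\le C,$$

contrary to the optimality of $O$. ∎

### 5.3. Finding a balanced cut

Assign weights $y_v\ge0$ to the nodes, and let $y(P)$ be the total weight of the nodes of a path $P$. Choose the weights by solving

$$\min\sum_{v\in V}y_v\quad\text{subject to}\quad c(P)+y(P)\ge\beta\ \text{ for every path $P$ from $Z^-$ to $Z^+$ in $G_0$}. \tag{2}$$

Let $d(v)$ be the minimum of $c(P)+y(P)$ over the paths of $G_0$ from $Z^-$ to $v$, or infinity if there is none. The sets $U_\theta=\{v:d(v)<\theta\}$ are the *level sets*. There are at most $n+1$ of them. They can be computed in polynomial time, since (2) has a compact formulation with distance variables.

Write $G[U]$ for the network on $V$ that keeps only the arcs with both ends in $U$. Put $C_U=c(O\cap G[U])$.

**Lemma 5.** *Some level set $U$ is left by at most $h$ arcs of $O$ and satisfies $\gamma C\le C_U\le(1-\gamma)C$.*

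PROOF. The dual of (2) packs paths from $Z^-$ to $Z^+$ under unit node capacities, with profit $\beta-c(P)$ for a path $P$. This is a minimum-cost flow problem, so it has an integral optimum. By Lemma 4, such an optimum has at most two paths of positive profit. Hence $\sum_vy_v\le2\beta$.

Choose $\theta$ uniformly from $(0,\beta]$. No node of $Z^+$ is in $U_\theta$. A node $a\in Z^-$ is outside $U_\theta$ with probability at most $y_a/\beta$. An arc $e=(u,v)$ of $G_0$ satisfies $d(v)\le d(u)+c_e+y_v$, so it leaves $U_\theta$ with probability at most $(c_e+y_v)/\beta$.

At most two arcs of $O$ enter any node. The expected number of arcs of $O$ leaving $U_\theta$ is therefore at most $C/\beta+4\le2^{18}+4$. The number exceeds $h$ with probability less than $1/2$.

Next count the witness arcs leaving $U_\theta$, together with the nodes of $Z^-$ outside $U_\theta$. The witnesses cost at most $\beta$, so this count has expectation at most $1+4+2=7$. It reaches $K=16$ with probability at most $7/16$.

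Fix $\theta$ for which neither event occurs, and let $U=U_\theta$. For some $a\in Z^-\cap U$, no arc of $W_a$ leaves $U$, so $W_a$ lies inside $U$. For some $b\in Z^+$, no arc of $W_b$ leaves $U$. Since $b\notin U$, the witness $W_b$ lies outside $U$. Both witnesses cost at least $\gamma C$. ∎

### 5.4. Solving one side first

For an arc set $F$, let $c^F$ be obtained from $c$ by setting the costs in $F$ to zero.

**Lemma 6.** *Suppose that at most $h$ arcs of $O$ leave $U$. One can add at most $6h+4$ arcs of cost zero to $G[U]$, each resilient or unreliable, to obtain an isolated network $G'$ such that:*

*(a) $\operatorname{opt}(G',c)\le C_U$;*

*(b) if $F$ is the set of arcs of $G[U]$ used by any admissible pair of $G'$, then $\operatorname{opt}(G,c^F)\le C-C_U$.*

PROOF. The path $p$ has at most $2h+1$ arcs with exactly one end in $U$. Form $U'$ by adding to $U$ the outer ends of those of these arcs that are shared, and also $s$ and $t$.

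Cut $p$ and $q$ into pieces at the nodes of $U'$. Keep each piece that is a single arc of $G[U]$. The other pieces contain no arc of $G[U]$, and we replace each by a new arc of cost zero with the same ends. If the piece is a single shared arc, use one resilient new arc for both paths. All other new arcs are distinct and unreliable. The resulting network $G'$ is isolated.

A replaced piece either starts with an arc leaving $U$, or starts at a node of $U'\setminus(U\cup\{t\})$. Each path therefore has at most $h+(2h+2)$ replaced pieces.

If a common node of $O$ belongs to $U'\setminus\{s,t\}$, then both ends of its shared arc belong to $U'$. Hence the shortened paths form an admissible pair in $G'$. Its cost is $C_U$, which proves (a).

For (b), take an admissible pair $Q$ of $G'$ and expand its new arcs into their pieces. We obtain two $s$–$t$ walks in $G$ whose union $H$ has $c^F(H)\le C-C_U$. It suffices to check the hypothesis of Lemma 1(a). Every cut arc and cut node of $H$ lies on both walks.

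A cut arc either comes from an arc shared by $Q$, or lies in the pieces of two different new arcs. In the second case one piece belongs to $p$ and the other to $q$. In both cases the arc is resilient.

Let $x$ be a cut node. If $x\in U'$, it is not interior to any piece. It is then a common node of $Q$, and an end of an arc shared by $Q$. Thus $H$ has only one arc entering $x$ or only one arc leaving $x$.

If $x\notin U'$, it is interior to a piece on each walk. These pieces correspond to different new arcs, since $Q$ shares no unreliable arc. Hence $x$ is a common node of $O$. All arcs of $H$ at $x$ belong to $O$, so again only one enters or only one leaves. In either situation that arc is a cut arc. ∎

## 6. Algorithm solving SNDP²SRA in isolated networks

The algorithm does not know $O$. It tries all values of $\beta$, $Z^-$, $Z^+$ and the sets $T_{ab}$, and all possibilities for the arcs added in Lemma 6. Each choice is described by a bounded number of nodes and bits. The set $L$ and the witnesses are needed only in the analysis.

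---

**Algorithm 1** Budget Reduction Algorithm, $\mathrm{BRA}(G,c,B)$

**Require:** Isolated network $G$; nonnegative integer costs $c$; integer $B\ge0$.

**Ensure:** An optimal pair if $\operatorname{opt}(G,c)\le B$, and *none* otherwise.

1. If $B=0$, apply Lemma 2 to the arcs of cost zero and return the result.
2. Put $B'=\lfloor(1-\gamma)B\rfloor$. If $\mathrm{BRA}(G,c,B')$ returns a pair, return that pair.
3. Put $\mathcal F=\{\{e\}:e\in A\}$.
4. For every choice of $\beta$, $Z^-$, $Z^+$ and $(T_{ab})$ with the ranges and sizes given in Lemma 3:
   - (i) Find the forced arcs by calls of BRA with budget $\lfloor\beta\rfloor$.
   - (ii) Construct $G_0$, solve (2), and list the level sets.
   - (iii) For every level set $U$, form every isolated network $G'$ obtained by adding at most $6h+4$ arcs of cost zero to $G[U]$. If $\mathrm{BRA}(G',c,B')$ returns a pair, add its set of arcs in $G[U]$ to $\mathcal F$.
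5. Call $\mathrm{BRA}(G,c^F,B')$ for every $F\in\mathcal F$.
6. Among the pairs obtained in line 5, return one of least cost under $c$, provided that this cost is at most $B$. If there is no such pair, return *none*.

---

**Theorem 1.** *In a feasible isolated network with nonnegative integer costs, SNDP²SRA can be solved deterministically in time $n^{O(\log(C+2))}$ times a polynomial in the input length, where $C$ is the optimal cost.*

PROOF. We prove the specification of BRA by induction on $B$. The case $B=0$ is Lemma 2. For $B\ge1$, all recursive calls concern isolated networks and have budget at most $B'<B$, so their answers are correct.

Every returned pair is admissible in $G$ and costs at most $B$. This settles the case $\operatorname{opt}(G,c)>B$. Line 2 settles the case $\operatorname{opt}(G,c)\le B'$. There remains the case $B'<C\le B$, in which $C>B/2$. Fix an optimal chain $O$.

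We claim that there are $F\in\mathcal F$ and an integer $D\ge\gamma C$ with

$$c(F)\le D\qquad\text{and}\qquad\operatorname{opt}(G,c^F)\le C-D. \tag{3}$$

If some arc $e$ of $O$ costs at least $\gamma C$, take $F=\{e\}$ and $D=c_e$.

Otherwise Section 5 applies. Line 4 tries the choice given by Lemma 3, the level set $U$ given by Lemma 5, and the network $G'$ given by Lemma 6. The integer $C_U$ is at most $(1-\gamma)C$, and hence at most $B'$. The call on $G'$ therefore returns a pair of cost at most $C_U$. By Lemma 6(b), its arcs in $G[U]$ satisfy (3) with $D=C_U$.

Since $C-D\le B'$, the call for this $F$ in line 5 returns a pair. Its cost under $c$ is at most $(C-D)+c(F)\le C$, so it is optimal.

Each call does polynomial work and makes $n^{O(1)}$ further calls, all on the same node set. The depth of the recursion is $O(\log(B+2))$. Running BRA with $B=0,1,2,4,\dots$ until it succeeds gives the stated bound. ∎

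**Corollary 1.** *In a feasible isolated network, for every $0<\varepsilon\le1$, a pair of cost at most $(1+\varepsilon)C$ can be found in time $n^{O(\log(n/\varepsilon))}$ times a polynomial in the input length.*

PROOF. We use standard cost rounding. Lemma 2 handles $C=0$. Otherwise try every possible value $\omega>0$ of the largest arc cost in an optimal pair. Delete the more expensive arcs, and discard the trial if the network becomes infeasible. Replace $c_e$ by $\lfloor c_e/\mu\rfloor$, where $\mu=\varepsilon\omega/(2n)$, and apply Theorem 1.

A pair has fewer than $2n$ arcs, so the rounded optimum is at most $4n^2/\varepsilon$. For the correct $\omega$, the error is at most $2n\mu\le\varepsilon C$. ∎

## 7. Lower bounds

In Multicolored Clique, the vertices of a graph are partitioned into nonempty classes $V_1,\dots,V_k$, each of size at most $N$. The task is to select one vertex from each class so that the selected vertices are pairwise adjacent. The problem is NP-hard, and it is W[1]-hard with parameter $k$ [13]. Call two nonadjacent vertices from different classes a *conflict*. Number the conflicts $1,\dots,m$, where we may assume $m\ge1$.

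**Lemma 7.** *From such an instance one can construct, in time $6^k(kN)^{O(1)}$, a symmetric isolated network with unit costs and a budget $B_1$, such that an admissible pair of cost at most $B_1$ exists if and only if the required clique exists.*

PROOF. We describe an undirected graph. A *diamond* between two nodes consists of two paths, each made of two unreliable links and a new middle node. Put $g=m+1$ and $B_{k+1}=2m+1$. For $i=k,\dots,1$, define

$$\lambda_i=5(mg+1)+B_{i+1}+1,\qquad \ell_i=\lambda_i+mg,\qquad B_i=5(\ell_i+1)+B_{i+1}.$$

Then $B_i=6\lambda_i-1$ and $B_1=O(6^km^2)$.

*Selection.* Take nodes $x_1=s,y_1,x_2,\dots,y_k,x_{k+1}$, with resilient links $y_ix_{i+1}$. For each $u\in V_i$, build a separate *branch* with resilient links $v_1v_1',\dots,v_{\ell_i}v'_{\ell_i}$. Place diamonds between $x_i$ and $v_1$, between each $v_j'$ and $v_{j+1}$, and between $v'_{\ell_i}$ and $y_i$. For $1\le j\le m$, call $v_{\lambda_i+jg}$ the $j$th *port* of $u$.

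*Checking.* Take nodes $r_0=x_{k+1},r_1,\dots,r_m=t$. For each of the two vertices in conflict $j$, join its $j$th port to $r_{j-1}$ and to $r_j$ by unreliable *checking links*. Finally, add an unreliable link $r_0t$.

The resilient links form a matching, and the size of the graph is as stated.

Suppose a clique is given. Send both paths through the branches of its vertices, using opposite sides of each diamond. From $x_i$ to $x_{i+1}$ this costs $\ell_i+4(\ell_i+1)+1=5(\ell_i+1)$. One path then takes the link $r_0t$. The other visits $r_1,\dots,r_m$, using for each conflict the port of an unselected vertex. The pair is admissible and costs $B_1$.

Conversely, take an admissible pair of cost at most $B_1$. We show by induction that both paths reach $x_i$ after traversing one common branch for each earlier class. Every arc used so far has an end, other than $x_i$, that both paths have visited. These arcs cannot be used again, so the remaining budget is $B_i$.

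From $x_i$, each path must enter a branch of class $i$. If the branches differ, each path uses at least $3\lambda_i$ arcs before it can leave its branch. This costs at least $6\lambda_i>B_i$. Hence the paths enter the same branch.

They meet at $v_1$, which they enter by unreliable arcs. Admissibility forces them to share $(v_1,v_1')$. They then cross the next diamond and meet at $v_2$. The same argument applies at every $v_j$, including the ports, and at $y_i$. Thus both paths traverse the whole branch and reach $x_{i+1}$, at cost $5(\ell_i+1)$. This completes the induction and selects one vertex from each class.

At $r_0$ the remaining budget is $2m+1$. At least one path avoids the unreliable link $r_0t$. It cannot revisit a node $x_i$ or $y_i$, or a port of a selected vertex. Nor can it travel between two ports along a branch, since they are at least $3g>2m+1$ links apart. It therefore uses only checking links, and passes through a port of an unselected vertex for every conflict. The selected vertices form a clique. ∎

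**Theorem 2.** *Consider SNDP²SRA in symmetric isolated networks.*

*(a) With unit costs, it has no polynomial algorithm unless FPT = W[1].*

*(b) With unit costs, an $n^{o(\log n)}$-time algorithm would solve Multicolored Clique with $k=\lceil\log_2N\rceil$ in time $N^{o(k)}$.*

*(c) With unit costs, an $n^{O((\log n)^{1-\delta})}$-time algorithm, for a fixed $0<\delta\le1$, would solve 3-Coloring on $\nu$ vertices in time $2^{O(\nu^{1-\delta/2})}$.*

*(d) With positive integer costs written in binary, it is NP-hard.*

PROOF. (a) By Lemma 7, a polynomial algorithm would solve Multicolored Clique in time $2^{O(k)}N^{O(1)}$.

(b) For $k=\lceil\log_2N\rceil$, Lemma 7 is a polynomial reduction.

(c) Divide the vertices into $k=\lceil\sqrt\nu\rceil$ parts of size at most $k$. Let $V_i$ consist of the proper 3-colorings of part $i$, and answer no if some $V_i$ is empty. Join two colorings of different parts when they are compatible. Then $N\le3^k$, and Lemma 7 gives $n=2^{O(k)}$. The assumed algorithm takes time $2^{O(k^{2-\delta})}$.

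(d) In each branch of class $i$, replace the first $\lambda_i$ resilient links and the diamonds between them by one resilient link of cost $5\lambda_i-4$. The cost of a common traversal is unchanged. Entering two different branches costs at least $2(5\lambda_i-4)\ge6\lambda_i$, so the proof of Lemma 7 still applies. The network now has size polynomial in $k$ and $N$, and its costs have $O(k+\log m)$ bits. ∎

By (a), the scheme of Corollary 1 cannot be made fully polynomial unless FPT = W[1]. Indeed, taking $\varepsilon=1/(2n)$ solves unit-cost instances exactly.

## 8. Conclusion

We studied SNDP²SRA in networks where no two resilient links meet. Feasibility is then polynomial, and for polynomially bounded integer costs an optimal pair can be found in time $n^{O(\log n)}$. No polynomial algorithm exists unless FPT = W[1]. The exponent cannot be lowered to a smaller power of $\log n$ unless 3-Coloring can be solved in time $2^{O(\nu^{\alpha})}$ for some $\alpha<1$.

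The logarithm comes from the budget in both directions. The algorithm makes a bounded number of guesses each time the budget falls by a constant factor. The reduction encodes one more selection each time the budget grows by a constant factor.

We leave open whether the isolated case has a polynomial-time constant-factor approximation, and whether its planar instances can be solved in polynomial time.
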